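# Sparse Minimal Perfect Critical Sets and Large Minimum Leader Sets of Trees

Claude

*Autonomous unpublished manuscript*

**abstract** Two extremal problems on the Laplacian controllability of unweighted trees are considered. Dai proved that a minimal perfect critical set (MPCS) of a tree spans an edge once it has three vertices. We show that an MPCS with at least $k\ge 3$ vertices spans at least $\log_2\log_2 k$ edges, and that $\lceil\log_2\log_2 k\rceil+4$ edges can suffice. We also show that, among trees with at most $n$ vertices and Laplacian multiplicities at most $\mu\le n$, the worst-case minimum number of leaders is $\Theta(n/\log(2n/\mu))$. In particular, a tree with maximum degree three and no repeated eigenvalue may need order $n/\log n$ leaders.

**keyword** Controllability; tree; minimal perfect critical set; minimum leader selection; Sylvester's sequence

## 1 Introduction

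A set of leaders controls an undirected network exactly when it meets the support of every Laplacian eigenvector. Dai [1] called the minimal supports *minimal perfect critical sets* and used their graphical structure to select leaders in trees. Two questions about the reach of this approach arise. How few edges can a large MPCS span? How many leaders can the MPCS force when no eigenvalue has large multiplicity?

### 1.1 Literature Review

The leader-follower model is due to Tanner [3], and the eigenvector criterion can be found in [4]. Olshevsky [5] showed that choosing the fewest controlled variables of a general linear system is hard to approximate.

For trees, Theorem 4 of [1] says that an MPCS spanning no edge has only two vertices. Further families of MPCS were given in [2]. The structure of a tree around the zeros of its eigenvectors was studied in [6], and the combinatorial counterparts of MPCS, the minimal forts, were studied in [7]. A minimal fort can be arbitrarily large and span no edge, so a quantitative form of Dai's theorem has to use arithmetic.

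The equation that arises is that of an arithmetical structure. Lorenzini [8] proved that a connected graph has finitely many such structures. Keyes and Reiter [9] bounded their entries by $m^{O(2^m)}$ for a simple graph on $m$ vertices. On stars the equation is a unit fraction equation, whose extremal solution comes from Sylvester's sequence [10, 11]. These results concern positive vectors, whereas our vectors may change sign. Moreover, large Sylvester stars violate a degree constraint that the Laplacian imposes.

The largest eigenvalue multiplicity is a lower bound on the number of leaders. It equals the number of input signals needed when one signal may be wired to many vertices [12]. For the Cayley trees treated in [1], it also equals the number of leaders (Section 4.2). We have not found an earlier determination of how far apart the two numbers can be on trees.

Section 2 answers the first question to within four edges. Section 3 answers the second to within a constant factor. Section 4 gives examples, and Section 5 lists what remains open.

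### 1.2 Notations and Preliminary Results

Throughout, $G=(V,E)$ is an unweighted tree with at least two vertices, $\mathbf L$ is its Laplacian, and $d_G(v)$ is the degree of $v$. A vertex of degree one is *pendent*. We write $e(S)$ for the number of edges of the induced subgraph $G[S]$, and $\mathbf e_v$ for the unit vector at $v$. The symbol $\log$ means $\log_2$.

A *perfect critical set* is the support of an eigenvector of $\mathbf L$. An *MPCS* is a perfect critical set that properly contains no other.

**Proposition 1** ([4]; [1, Remark 1]). *A set of leaders makes $G$ controllable if and only if it meets every MPCS.*

Let $n_l(G)$ be the least size of such a set, and let $\mu(G)$ be the largest multiplicity of an eigenvalue of $\mathbf L$. An eigenspace of dimension $d$ contains a nonzero vector vanishing on any given $d-1$ vertices. Hence $n_l(G)\ge\mu(G)$.

The next lemma is essentially contained in [1, Section 3.2]. We include a proof.

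**Lemma 1.** *Every MPCS $S$ of $G$ satisfies*
$$|S|=2+\sum_{v\in S}(d_G(v)-1).\tag{1}$$
*Consequently, no eigenvector vanishes on all pendent vertices.*

**Proof** Let $\mathbf y$ be an eigenvector with support $S$, and let $F$ be the forest formed by the edges with at least one end in $S$. The restriction of $\mathbf y$ to a component of $F$, extended by zeros, is again an eigenvector. By minimality, $F$ is a tree.

Let $z\notin S$ be a vertex of $F$. The entries of $\mathbf y$ at its neighbors sum to zero, so it has two neighbors $w_1,w_2\in S$. Let $\mathbf y^{(i)}$ be the restriction of $\mathbf y$ to the component of $F-z$ containing $w_i$. Then $\mathbf y^{(1)}/y_{w_1}-\mathbf y^{(2)}/y_{w_2}$ is an eigenvector. By minimality, $d_F(z)=2$.

Now $\sum_{v\in V(F)}(d_F(v)-2)=-2$, and $d_F=d_G$ on $S$. This gives (1) and shows that $S$ contains a pendent vertex. Every eigenvector support contains an MPCS, so the last statement follows. ∎

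## 2 Sparse Minimal Perfect Critical Sets of Trees

### 2.1 Reduction to Integer Labels

Let $C$ be a tree whose vertices carry positive integer labels $a_v$. We call $C$ *balanced* if there is a real vector $\mathbf y$ without zero entries such that
$$a_vy_v=\sum_{w:\,vw\in E(C)}y_w\qquad\text{for all }v\in V(C).\tag{2}$$

**Lemma 2.** *Let $S$ be an MPCS such that $G[S]$ has an isolated vertex. Then every isolated vertex of $G[S]$ is pendent in $G$, and every other component of $G[S]$ is balanced with the labels $a_v=d_G(v)-1$.*

**Proof** Let $\mathbf y$ have support $S$ and eigenvalue $\lambda$. At an isolated vertex $v$ of $G[S]$, the eigenvector equation gives $\lambda=d_G(v)$. So $\lambda$ is a positive integer.

We now use an observation of Grone, Merris and Sunder [13]. Delete from $\mathbf L$ the row and column of a vertex outside $S$. The resulting integer matrix has the eigenvalue $\lambda$, and its determinant is $1$ by the matrix-tree theorem. Hence $\lambda$ divides $1$, and $\lambda=1$.

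The eigenvector equation on each remaining component is now (2). If some label were $0$, then (2) would force $\mathbf y$ to vanish at the only neighbor of that vertex, which lies in $S$. So all labels are positive. ∎

### 2.2 Upper Bound on the Size of an MPCS

Let $C$ be a balanced tree on the vertices $1,\dots,m$, where $m\ge2$ and $a_1\le\dots\le a_m$. For $0\le j\le m$, put
$$P_j=a_1\cdots a_j,\qquad W_j=\sum_{uv\in E(C),\ \max(u,v)>j}\frac1{a_ua_v},\qquad \kappa_j=3^{\max(0,j-3)}.$$
The following lemma says that the later labels cannot all be large compared with the product of the earlier ones.

**Lemma 3.** *For $0\le j<m$, we have $\kappa_jP_jW_j\ge1$.*

**Proof** Let $\mathbf N$ be the symmetric matrix with entry $(a_ua_v)^{-1/2}$ at each edge $uv$ and zeros elsewhere. Let $\mathbf N_j$ be its leading $j\times j$ submatrix. Forests are bipartite, so both spectra are symmetric about $0$.

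Let $s_1\ge s_2\ge\cdots$ and $t_1\ge t_2\ge\cdots$ be the squares of the positive eigenvalues of $\mathbf N$ and $\mathbf N_j$, padded with zeros. Cauchy interlacing and the traces of $\mathbf N^2$ and $\mathbf N_j^2$ give
$$t_i\le s_i,\qquad \sum_i(s_i-t_i)=W_j.$$

By (2), the vector $\mathbf x$ with $x_v=\sqrt{a_v}\,y_v$ satisfies $\mathbf{Nx}=\mathbf x$. Let $r$ be the number of eigenvalues of $\mathbf N$ that are at least $1$. Then $s_r=1$.

Suppose that $t_r\ge1$. Then the quadratic form of $\mathbf N-\mathbf I$ is nonnegative on an $r$-dimensional space $U$ of vectors supported in $\{1,\dots,j\}$. Since $(\mathbf N-\mathbf I)\mathbf x=\mathbf 0$, it is also nonnegative on $U+\mathbb R\mathbf x$. This space has dimension $r+1$ because $x_m\ne0$, contradicting the choice of $r$. Therefore
$$0<1-t_r\le W_j.\tag{3}$$

Let $\mathbf A_j$ be the adjacency matrix of $C[\{1,\dots,j\}]$. The polynomial
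$$P_j\det(\xi\mathbf I-\mathbf N_j)=\det\big(\xi\,\mathrm{diag}(a_1,\dots,a_j)-\mathbf A_j\big)$$
has integer coefficients. Hence so does $P_j\prod_{t_i>0}(s-t_i)$, as a polynomial in $s$. Dividing out all factors $s-1$ preserves integrality. Setting $s=1$ then gives
$$P_j\prod_{t_i\ne1}|1-t_i|\ge1.$$

The factor with $i=r$ is at most $W_j$ by (3). The other factors with $t_i\le2$ are at most $1$. A factor with $t_i>2$ is at most $3^{t_i-2}$. If such factors exist, their product is at most $3^{j-3}$, because $\sum_i t_i$ is at most the number of edges of a forest on $j$ vertices. ∎

**Proposition 2.** *A balanced tree on $m\ge2$ vertices satisfies $\sum_v a_v\le 2^{2^{m-1}}-2$.*

**Proof** If $m=2$, then (2) gives $a_1a_2=1$, and the claim holds. Let $m\ge3$.

At most $i-1$ edges have both ends in $\{1,\dots,i\}$. Sorting the edges counted in $W_j$ by their larger end therefore gives
$$W_j\le\frac1{a_1}\Big(\frac j{a_{j+1}}+\sum_{i=j+2}^m\frac1{a_i}\Big)\qquad(0\le j<m).\tag{4}$$
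Induction on $j$ gives
$$(j+1)\kappa_j\le4^{j-2}\qquad(j\ge3).\tag{5}$$

Set $\beta_0=\beta_1=0$, $\beta_2=1$ and $\beta_i=2^i-2i+2$ for $i\ge3$. We claim that $P_m\le2^{\beta_m}$. Let $j$ be the largest index with $P_j\le2^{\beta_j}$, and suppose that $j<m$. For $j<i\le m$,
$$a_i^{\,i-j}\ge P_i/P_j>2^{\beta_i-\beta_j}.\tag{6}$$

If $j=0$, then $a_1\ge2$. Since $\beta_i\ge i(i-2)$, (6) gives $a_i>2^{i-2}$ for $i\ge2$. Then $W_0<1$ by (4), contradicting Lemma 3.

If $j\ge1$, put $\delta_i=\beta_i-\beta_{i-1}$. The sequence $\delta_2,\delta_3,\ldots=1,3,6,14,30,\ldots$ increases by at least $2$ at each step. So (6) gives $\log a_i>\delta_{j+1}+i-j-1$, and (4) gives
$$\kappa_jP_jW_j<(j+1)\kappa_j2^{\beta_j-\delta_{j+1}}.$$
The right side is $1$ for $j=1$ and $3/4$ for $j=2$. For $j\ge3$, it is $(j+1)\kappa_j/4^{j-2}\le1$. This again contradicts Lemma 3, and the claim follows.

Put $H=2^{2^{m-1}}\ge16$. The claim says that $P_m\le H^2/4^{m-1}$. Since $a_{m-1}^2\le P_m$,
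$$a_1+\dots+a_{m-1}\le(m-1)H/2^{m-1}\le H/2.$$
Lemma 3 and (4) with $j=m-1$ give
$$a_m^2\le(m-1)\kappa_{m-1}P_m\le H^2/8,$$
where the last step is direct for $m=3$ and uses (5) for $m\ge4$. Hence $a_m\le3H/8$, and $\sum_va_v\le7H/8\le H-2$. ∎

**Theorem 1.** *Every MPCS $S$ of an unweighted tree satisfies*
$$|S|\le2^{2^{e(S)}}.$$

**Proof** If $G[S]$ has no isolated vertex, then $|S|\le2e(S)$, which suffices. Otherwise, let $e_1,e_2,\dots$ be the numbers of edges of its nontrivial components. By (1), Lemma 2 and Proposition 2,
$$|S|-2\le\sum_i\big(2^{2^{e_i}}-2\big).$$
The function $x\mapsto2^{2^x}-2$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. The sum is thus at most $2^{2^{e(S)}}-2$. ∎

The case $e(S)=0$ is Theorem 4 of [1].

### 2.3 A Doubly Exponential Family of MPCS

Next, we show that the double exponential is necessary. The labels in Lemma 2 satisfy
$$d_C(v)\le a_v+1.\tag{7}$$
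We therefore run Sylvester's recursion $x\mapsto x^2+x$ at one vertex for as long as (7) allows, and then move to a new vertex at a small loss.

**Theorem 2.** *For every $e\ge5$, some unweighted tree has an MPCS $S$ with $e(S)=e$ and $|S|\ge2^{2^{e-4}}$.*

**Proof** For a labelled tree with adjacency matrix $\mathbf A$, put $\mathbf M=\mathrm{diag}(a_v)-\mathbf A$. Suppose that $\mathbf M$ is positive definite and that $\mathbf R=\mathbf M^{-1}$ has positive integer entries. Fix a vertex $p$ and put $\mathbf g=\mathbf{Re}_p$. We use two operations.

- *Growing at $p$* joins a new vertex with label $R_{pp}+1$ to $p$. The Schur complement of $\mathbf M$ in the new matrix is $1$. So the new matrix is positive definite, and its inverse is
$$\begin{bmatrix}\mathbf R+\mathbf{gg}^T&\mathbf g\\ \mathbf g^T&1\end{bmatrix},\tag{8}$$
which again has positive integer entries.
- *Closing at $p$* joins a new vertex with label $R_{pp}$ to $p$. The kernel of the new matrix is spanned by the positive vector $(\mathbf g,1)$, so the new tree is balanced.

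Start with a single vertex $1$ of label $1$, and grow at the vertices $1,1,2,2$ in turn. By (8), the five labels are $1,2,3,3,7$, and $R_{33}=11$. Condition (7) holds.

Now proceed in phases. A phase begins with a tree on $m$ vertices and a pendent vertex $p$, called the hub. Write $a=a_p$ and $x=R_{pp}$. We grow at $p$ exactly $a$ times, which preserves (7). The first vertex $q$ added in the phase has label $x+1$, and it becomes the next hub. The first phase has $p=3$, $m=5$, $a=3$ and $x=11$.

After the first growth in a phase, $R_{pp}=x(x+1)$ and $R_{qp}=x$. By (8), each further growth multiplies both entries by $1+R_{pp}$, so their ratio is unchanged. Since $\mathbf R$ is positive definite, at the end of the phase we have
$$R_{qq}\ge\frac{R_{qp}^2}{R_{pp}}=\frac{R_{pp}}{(x+1)^2}\ge\frac{(x(x+1))^{2^{a-1}}}{(x+1)^2}\ge x^{2^a-2}.$$
Thus, from one phase to the next, the quantity $2^{-m}\log x$ is multiplied by at least $1-2^{1-a}$.

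The hub labels $3,12,\dots$ are strictly increasing. The product of all these factors is therefore at least $1-\frac14-2^{-10}>\frac23$. Initially $2^{-5}\log11>\frac3{32}$. Hence $2^{-m}\log x\ge\frac1{16}$ at the start of every phase.

Each growth at least squares $R_{pp}$. So for every $e\ge5$, the process reaches a tree on $e$ vertices whose hub $p$ has degree at most $a_p$ and satisfies $R_{pp}\ge2^{2^{e-4}}$. Close at $p$. We obtain a balanced tree $C$ with $e$ edges that satisfies (7) and has a label at least $2^{2^{e-4}}$. The solution $\mathbf y$ of (2) is unique up to scaling.

Build $G$ from $C$ as follows. Give each $v\in V(C)$ exactly $a_v+1-d_C(v)$ new neighbors, and give each such neighbor $z$ two pendent vertices $u,u'$. Extend $\mathbf y$ by $y_z=y_{u'}=0$ and $y_u=-y_v$. Since $d_G(v)=a_v+1$, we have $\mathbf{Ly}=\mathbf y$. The support $S$ of $\mathbf y$ spans exactly the $e$ edges of $C$.

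It remains to check minimality. Let $\mathbf y'$ be an eigenvector supported in $S$. By Lemma 1, it is nonzero at some pendent vertex. It vanishes at the neighbor of that vertex, so its eigenvalue is $1$. Its restriction to $C$ then solves (2), and the equations at the vertices $z$ determine its other entries. Hence $\mathbf y'$ is a multiple of $\mathbf y$. So $S$ is an MPCS, and (1) gives $|S|=2+\sum_va_v\ge2^{2^{e-4}}$. ∎

Theorems 1 and 2 together give the following statement.

**Theorem 3.** *For $k\ge3$, the least number of edges spanned by an MPCS with at least $k$ vertices in an unweighted tree lies between $\lceil\log\log k\rceil$ and $\lceil\log\log k\rceil+4$.* ∎

## 3 Minimum Leader Sets of Trees with Small Multiplicities

### 3.1 Upper Bound on the Number of Leaders

**Proposition 3.** *If $G$ has at most $n$ vertices, then $n_l(G)\le 2n/k+6^k\mu(G)$ for every integer $k\ge1$.*

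**Proof** Call $\sum_{v\in K}d_G(v)$ the volume of a vertex set $K$. Root $G$. While the remaining tree has volume greater than $k$, choose a lowest vertex whose remaining subtree has volume greater than $k$. Put this vertex into a set $X$, and discard that subtree. In the end $|X|\le2n/k$, and each component $K$ of $G-X$ has volume at most $k$.

Traverse $K$ depth first. Record each step down, each step up, and each edge leading to $X$. This word has length at most $k$ over three letters, and it determines the principal submatrix of $\mathbf L$ on $K$ up to reordering. So these submatrices have at most $k\sum_{i=1}^k3^i\le6^k$ distinct eigenvalues in total.

An eigenvector that vanishes on $X$ has one of these eigenvalues. For each of them, add to $X$ at most $\mu(G)$ vertices whose entries determine the vectors of its eigenspace. No eigenvector vanishes on the enlarged set. ∎

### 3.2 Branches

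Two identical subtrees hanging from the same vertex force a leader. To keep multiplicities small, we need many subtrees with pairwise disjoint spectra. Paths are too expensive, since $t$ different paths have $\Omega(t^2)$ vertices in total. We will find $t$ suitable subtrees with $O(\log 2t)$ vertices each.

A *branch* is a tree $B$ with a root $r$ in which every vertex has at most two children. A single vertex is allowed. Put $\mathbf L_B=\mathbf L(B)+\mathbf e_r\mathbf e_r^T$, and let $\sigma(B)$ be its set of eigenvalues. This matrix is positive definite, and it has determinant $1$ by the matrix-tree theorem. Define
$$z_B(\lambda)=\frac1{\big((\mathbf L_B-\lambda\mathbf I)^{-1}\big)_{rr}}.$$
This is a rational function over $\mathbb Q$, and we let it take values in $\mathbb R\cup\{\infty\}$. By the spectral theorem, $z_B(\lambda)=0$ if and only if some $\lambda$-eigenvector of $\mathbf L_B$ is nonzero at $r$.

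Let $h_B(\lambda)$ be the dimension of $\{\mathbf x:\mathbf L_B\mathbf x=\lambda\mathbf x,\ x_r=0\}$. The following recursions are standard in the Parter–Wiener theory of tree matrices [14].

**Lemma 4.** *Let $B_1,\dots,B_c$ be the branches rooted at the children of $r$, and let $\nu(\lambda)$ be the number of $i$ with $z_{B_i}(\lambda)=0$. Then*
$$z_B=c+1-\lambda-\sum_i\frac1{z_{B_i}},\qquad h_B=\sum_ih_{B_i}+\max(0,\nu-1).$$
*The multiplicity of $\lambda$ in the Laplacian $\mathbf L(B)$ is $h_B(\lambda)+1$ if $z_B(\lambda)=1$, and $h_B(\lambda)$ otherwise.*

**Proof** The first formula is the Schur complement identity. A vector counted by $h_B$ consists of one vector from the $\lambda$-eigenspace of each $\mathbf L_{B_i}$, subject to their root entries summing to zero. This gives the second formula.

The matrices $\mathbf L(B)$ and $\mathbf L_B$ have the same eigenvectors vanishing at $r$. The $(r,r)$-entry of $(\mathbf L(B)-\lambda\mathbf I)^{-1}$ is $1/(z_B-1)$. So $\mathbf L(B)$ has a $\lambda$-eigenvector that is nonzero at $r$ exactly when $z_B(\lambda)=1$. ∎

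### 3.3 Avoiding Prescribed Eigenvalues

The next lemma uses a spectral gap for random Möbius maps. This mechanism goes back to Furstenberg [15], and a quantitative form for the Anderson–Bernoulli model is due to Shubin, Vakilian and Wolff [16]. We need only an elementary discrete version.

**Lemma 5.** *Let $B$ be a branch with $z_B(1)\notin\{0,1\}$, and let $b\in\{0,1\}$. Let $\Lambda$ be a finite set of numbers, each belonging to $\sigma(B'')$ for some branch $B''$. By adding at most $6\lceil144\ln(|\Lambda|+2)\rceil$ vertices above the root of $B$, one can obtain a branch $B'$ with*
$$h_{B'}=h_B,\qquad z_{B'}(1)=\infty,\qquad z_{B'}(\lambda)\ne b\ \text{ for all }\lambda\in\Lambda.$$

**Proof** A *plain step* adds a new root above the old one. A *leaf step* also gives the new root a pendent child. For $\lambda\ne1$, put $\tau=\lambda/(\lambda-1)$ and $\alpha=2-\lambda+\tau$. By Lemma 4, a leaf step and a plain step transform the value $z=z_B(\lambda)$ into
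$$\psi(z)=\alpha-1/z\qquad\text{and}\qquad\psi(z)-\tau,$$
respectively. A *block* is one of the sequences (leaf, leaf, leaf), (leaf, plain, leaf) and (plain, leaf, leaf). Add $k=\lceil144\ln(|\Lambda|+2)\rceil$ independent, uniformly random blocks.

First consider $\lambda=1$. A plain step maps $z$ to $1-1/z$, and a leaf step maps every $z\ne0$ to $\infty$. Since we start outside $\{0,1\}$, no leaf step is applied at $z=0$, and each block ends at $z=\infty$. A single vertex has $z=1-\lambda$, which vanishes only at $\lambda=1$. So $\nu\le1$ at every step and for every $\lambda$, and $h$ never changes.

Next fix $\lambda>1$, so that $\tau>1$. The three blocks act as $\psi\circ T_i\circ\psi\circ\psi$, where
$$T_0=\mathrm{id},\qquad T_1(z)=z-\tau,\qquad T_2=\psi\circ T_1\circ\psi^{-1}.$$
All these maps permute $\mathbb R\cup\{\infty\}$. They therefore act isometrically on finitely supported real functions $f$, with the norm $\|f\|^2=\sum_zf(z)^2$.

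The sets $I_1=[\alpha-1,\alpha+1]$ and $I_2=\psi([-1,1])$ cover $\mathbb R\cup\{\infty\}$. For $i=1,2$, an orbit of $T_i$ that meets $I_i$ is infinite, and it meets $I_i$ in at most two points because $\tau>1$. On such an orbit $O$,
$$\max_Of^2\le\frac12\sum_{z\in O}\big|f(z)^2-f(T_iz)^2\big|\le\|f\|_O\,\|f-T_if\|_O.$$
Summing over the orbits and applying the Cauchy–Schwarz inequality gives
$$\sum_{z\in I_i}f(z)^2\le2\|f\|\,\|f-T_if\|.$$
Hence $\|f-T_1f\|+\|f-T_2f\|\ge\|f\|/2$, and
$$\Big\|\frac{f+T_1f+T_2f}3\Big\|^2=\|f\|^2-\frac19\sum_{i<j}\|T_if-T_jf\|^2\le\frac{71}{72}\|f\|^2.$$
Apply this $k$ times to the probability distribution of $z$, which starts as a point mass. We obtain
$$\Pr[z_{B'}(\lambda)=b]\le(71/72)^{k/2}\le\exp(-k/144).\tag{9}$$

Finally, let $\lambda\in\Lambda\setminus\{1\}$. It is an eigenvalue of a positive definite integer matrix of determinant $1$. So its algebraic conjugates are positive with product $1$, and one of them, say $\lambda'$, exceeds $1$. Since $z_{B'}$ has rational coefficients, $z_{B'}(\lambda)=b$ if and only if $z_{B'}(\lambda')=b$. Thus (9) holds for $\lambda$ as well. The union bound over $\Lambda$ is less than $1$, so some choice of blocks works. ∎

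### 3.4 Trees That Need Many Leaders

**Theorem 4.** *Let $n\ge2$ and $1\le\mu\le n$ be integers. The maximum of $n_l(G)$ over unweighted trees with at most $n$ vertices and $\mu(G)\le\mu$ is*
$$\Theta\!\left(\frac n{\log(2n/\mu)}\right),$$
*with absolute implied constants. The lower bound is attained by trees of maximum degree at most three.*

**Proof** For the upper bound, put $\rho=2n/\mu\ge2$ and take $k=\lceil\frac13\log\rho\rceil$ in Proposition 3. This gives
$$n_l(G)\le 6n/\log\rho+12n\rho^{-1/8}=O(n/\log\rho).$$

For the lower bound, fix $t\ge1$. Choose an integer $s=O(\log2t)$ with $2+6\lceil144\ln(ts+2)\rceil\le s$. The two-vertex branch has $h=0$ and $z(1)=\infty$. For $i=1,\dots,t$, apply Lemma 5 to this branch with $b=0$ and $\Lambda=\bigcup_{j<i}\sigma(B_j)$, and call the result $B_i$.

Each $B_i$ has at most $s$ vertices. Since $h_{B_i}=0$, the set $\sigma(B_i)$ consists exactly of the zeros of $z_{B_i}$. So the sets $\sigma(B_i)$ are pairwise disjoint. Let $\Sigma$ be their union.

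Let $D_i$ consist of a new root above two copies of $B_i$. By Lemma 4, $h_{D_i}$ is the indicator function of $\sigma(B_i)$, and $z_{D_i}(1)=2$. List $\mu$ copies of every $D_i$ as $E_1,\dots,E_{\mu t}$.

We join these branches one at a time, starting from $A_1=E_1$. Given $A_j$, extend it by Lemma 5 with $b=0$ and $\Lambda=\sigma(E_{j+1})$. Let $A_{j+1}$ consist of a new root above this extension and $E_{j+1}$. At the new root, $\nu\le1$ for every $\lambda$. Hence
$$h_{A_{j+1}}=h_{A_j}+h_{E_{j+1}},\qquad z_{A_{j+1}}(1)=3/2,$$
and Lemma 5 can be applied again. At the end, extend $A_{\mu t}$ by Lemma 5 with $b=1$ and $\Lambda=\Sigma$. Let $G$ be the resulting tree.

By Lemma 4, the numbers in $\Sigma$ have Laplacian multiplicity exactly $\mu$, and all other eigenvalues are simple. All degrees are at most three. Each $E_j$ and each extension has $O(s)$ vertices. So $G$ has at most $K\mu t\log2t$ vertices, for an absolute constant $K\ge1$.

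Inside $E_j$, place an eigenvector of $\mathbf L_{B_i}$ on one copy of $B_i$ and its negative on the other. Extended by zeros, this is an eigenvector of $G$. These $\mu t$ eigenvectors have disjoint supports, so $n_l(G)\ge\mu t$.

If $n\ge K\mu$, take the largest $t$ with $K\mu t\log2t\le n$. Then $\mu t=\Omega(n/\log(2n/\mu))$. If $K\le n<K\mu$, use $t=1$ and multiplicity $\lfloor n/K\rfloor$, which gives $\Omega(n)$ leaders. If $n<K$, use a single edge. ∎

## 4 Examples and Discussion

### 4.1 The First Sparse Sets

For $e=5$, the tree $C$ of Theorem 2 has the edges $12,13,24,25,36$, and $\mathbf y=(32,21,11,7,3,1)$ solves (2). Table 1 lists this case and the next three.

**Table 1.** The MPCS constructed in Theorem 2.

| $e(S)$ | labels of $C$ | size of $S$ |
|---|---|---|
| 5 | 1, 2, 3, 3, 7, 11 | 29 |
| 6 | 1, 2, 3, 3, 7, 12, 132 | 162 |
| 7 | 1, 2, 3, 3, 7, 12, 133, 17556 | 17719 |
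| 8 | 1, 2, 3, 3, 7, 12, 133, 17557, 2140491 | 2158211 |

Theorem 1 fails as soon as one cycle is allowed. On a cycle of length $4k$, the eigenvector $(1,0,-1,0,\dots)$ has a minimal support of size $2k$ that spans no edge.

### 4.2 Cayley Trees and Twin Pendent Vertices

Suppose that every pendent vertex of $G$ shares its neighbor with another pendent vertex, as in a Cayley tree. Then $n_l(G)$ equals the multiplicity of the eigenvalue $1$, and hence equals $\mu(G)$.

To see this, select all but one vertex from each class of pendent twins. The eigenvectors $\mathbf e_u-\mathbf e_{u'}$ show that the selected coordinates are linearly independent on the eigenspace of $1$. Extend them to a basis of coordinates for that eigenspace. An eigenvector for any other eigenvalue takes equal values on pendent twins. By Lemma 1, it cannot vanish on all selected vertices.

This applies to the trees of Theorem 2. If such a tree has $q$ twin pairs, the eigenvalue $1$ has multiplicity $q+1$, with one dimension for each pair and one for the solution of (2). Selecting one vertex from each pair misses exactly one MPCS, and it is a copy of $S$. So the sparse sets do affect leader selection. For $e=5$, the tree has $75$ vertices and $23$ twin pairs, and it needs $24$ leaders.

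For general trees, Theorem 4 describes the index $N_1=n_l/n$ used in [1]. If $N_1\ge\varepsilon$, some eigenvalue has multiplicity at least $2^{-O(1/\varepsilon)}n$. The exponential dependence on $1/\varepsilon$ cannot be avoided, even at maximum degree three.

## 5 Conclusion

In an unweighted tree, the one edge guaranteed by Theorem 4 of [1] can be raised to $\log\log|S|$ edges, and this is best possible up to an additive constant. The equality between the number of leaders and the largest multiplicity, which holds for Cayley trees, can fail by a factor of order $n/\log n$ and by no more.

The exact maximum size of an MPCS spanning $e$ edges remains open, as do the best constants in Theorem 4.
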